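\documentclass[11pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\bProof}{\noindent{\bf Proof:} }
\newcommand{\eProof}{\hspace*{\fill}$\blacksquare$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Stability Proof for a Fountain Code Mechanism in Peer-to-Peer Content Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A peer-to-peer system whose users leave as soon as they are done may deliver files no faster than its server delivers chunks. Westphal proposed a remedy in which the server hands fresh fountain-coded chunks to newcomers, one per time slot on average. His main theorem states that, with an ideal code, a file of $k$ chunks and uniformly random contacts, this slotted system is stable at every arrival rate $1<\lambda<k$.

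We give a short proof of this theorem. It consists of a count of the downloads and one drift inequality, applied by induction on the number of chunks a peer holds, with no case analysis over the states of the system. The proof covers all independent, identically distributed arrivals of finite variance, and also shows that the stationary number of peers has a finite mean.
\end{abstract}

\section{Introduction}

Peer-to-peer (P2P) distribution is attractive because each user who asks for a file also brings the bandwidth to pass it on. That bandwidth is wasted when the users have nothing to trade. If nearly all of them hold the same chunks and lack the same last one, they all end up waiting on the server. This is known as the {\em missing chunk syndrome}~\cite{HajekZhu,Mathieu}.

Westphal~\cite{Westphal} proposed to address the problem at the server alone. The server uses a fountain code~\cite{Byers}, so that each chunk it emits is new and any $k$ distinct chunks determine the file. It spends its bandwidth, one chunk per slot, on peers that have just arrived. The peers accept every chunk they can use and leave when they can decode. The main theorem of~\cite{Westphal} says that this system is stable for arrival rates $1<\lambda<k$.

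The argument in~\cite{Westphal} takes five lemmas. It separates three regimes, according to how many chunks most peers hold, and follows the spread of recent chunks through primary, secondary and tertiary seeds.

We prove the theorem with two lemmas, and need neither the regimes nor the generations of seeds. The main observation is that a peer which has made no progress for $k-1$ slots can download from every newcomer that the server helped during those slots. There are $k-1$ such newcomers on average, while peers that the server does not help arrive at rate $\lambda-1<k-1$. The peers which did make recent progress contribute only a bounded error on average, because nobody downloads more than $k$ times.

We keep the slotted model and the ideal code of~\cite{Westphal}. The upper and lower bounds imposed there on the number of arrivals in a slot turn out to be unnecessary: independent, identically distributed arrivals of finite variance suffice.

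Section~\ref{sec:rel} reviews earlier work and identifies the ideas we borrow. Section~\ref{sec:model} sets out the model and the theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:prac} comments on the scope of the argument, and Section~\ref{sec:con} concludes.

\section{Related Work}
\label{sec:rel}

In the basic random contact system, peers arrive empty, the chunks are not coded, and the server uploads to a random peer. Hajek and Zhu~\cite{HajekZhu} prove that this system is stable when the arrival rate is below the server's rate, and unstable when it is above. The instability comes from a growing `one-club' of peers who all lack the same single chunk. Their Lyapunov function is a weighted sum, over $j$, of the squared number of peers with at most $j$ chunks. We take these squares from them. They treat concentrated and spread-out populations separately, whereas our bound~(\ref{eq:prob}) below serves for both.

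Westphal~\cite{Westphal} is the source of the mechanism and of the theorem, and we know of no other proof for this model. We use his observation that the peers served in the last $k-1$ slots are still present and carry new chunks, and we justify it where it is needed. Our count of the downloads is a summed form of the balance equation for his potential, the total number of missing chunks.

Massouli\'e and Vojnovi\'c~\cite{Massoulie} study a fluid model in which peers receive a chunk on arrival. Zhu and Hajek~\cite{ZhuHajek} determine the stability region, up to its boundary, of a stochastic model in which some peers arrive with chunks. They also show that network coding enlarges this region when the initial chunks are coded. This is the closest precursor of Westphal's theorem. Their model runs in continuous time with finitely many types of peers, and their proof adds correction terms to a quadratic Lyapunov function. We do not use their results.

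De Souza e Silva et al.~\cite{Silva} estimate the throughput of an uncoded system whose server favors the most deprived peers. The factor $k$ appears there as well, in an approximate queueing model that assumes an infinite one-club.

Other protocols seek stability by forbidding certain transfers between peers~\cite{Oguz,Bilgen,Reddyvari}. No transfer is forbidden in the system considered here.

Finally, summing a quadratic drift inequality to bound a time average is a standard technique in queueing theory; see for instance~\cite{Neely}.

\section{Model}
\label{sec:model}

Fix an integer $k\geq2$ and, as in~\cite{Westphal}, an arrival rate $\lambda>1$. The code is ideal: the server never repeats a chunk, and any $k$ distinct chunks suffice to decode. At time $t=0,1,\ldots$ there are $S_t$ peers, each holding at most $k-1$ chunks. A peer $q$ is {\em useful} to a peer $p$ if $q$ holds a chunk that $p$ lacks. Slot $t$ runs from time $t$ to time $t+1$ and has three phases.

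\begin{enumerate}
\item Independently, each peer contacts a uniformly chosen other peer, if there is one. If that peer is useful to it at time $t$, it downloads one chunk, chosen at random among those it can gain.
\item The peers that now hold $k$ chunks leave.
\item A batch of $a_t+b_t$ peers arrives. The server gives one fresh chunk to each of $b_t$ of them. The other $a_t$ start empty.
\end{enumerate}

The pairs $(a_t,b_t)$ are identically distributed, and each is independent of everything that precedes it. We assume
\[
\E b_t=1,\qquad \E a_t=\lambda-1,\qquad \E a_t^2<\infty .
\]
The variables $a_t$ and $b_t$ may depend on each other. Batches are bounded in~\cite{Westphal}, so the moment condition holds there. That paper describes the server as picking each newcomer with probability $1/\lambda$, and analyzes it as picking exactly one newcomer per slot. Both rules are special cases of the above.

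The state is the multiset of the peers' chunk sets, up to a renaming of the chunks. It is a Markov chain, and for each $n$ only finitely many states have at most $n$ peers.

We use only the following textbook facts about a countable Markov chain with transition matrix $P$~\cite{Durrett}. Positive recurrence is a class property. The average $\frac1T\sum_{t<T}P^t(x,y)$ tends to $0$ if $y$ is not positive recurrent. It tends to the stationary probability of $y$ if $x$ and $y$ lie in the same positive recurrent class.

The next statement contains Theorem 3.2 of~\cite{Westphal}.

\begin{theorem}
\label{theo:stable}
If $1<\lambda<k$, the system above is stable. That is, the chain has a unique closed communicating class, enters it almost surely from every initial state, and is positive recurrent on it. Moreover, the stationary number of peers has a finite mean.
\end{theorem}

Some states may lie outside the closed class: if every slot brings an arrival, the system never returns to the empty state. Two remarks explain the shape of the proof, which does not depend on them.

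{\bf Why the threshold is $k$:} A peer served on arrival stays for at least $k-1$ rounds of contacts, and is contacted once per round on average. In a large one-club, it thus releases about $k-1$ members. The club recruits from the remaining arrivals, whose rate is $\lambda-1$.

{\bf Why we average over time:} The argument in~\cite{Westphal} aims at a negative one-step drift for the number $M$ of missing chunks in every large state. This does not hold in general. Take $k=3$ and $a_t=b_t=1$. Let $n$ peers hold $\{u,v\}$, and let three others hold $\{v\}$, $\{w\}$ and nothing. Such a state arises when a crowd holding only $u$ copies the latest chunk $v$ all at once. Fewer than four downloads are expected in the next slot, while the arrivals add five to $M$. The drift therefore exceeds $1$ for every $n$, although $\lambda=2<k$. A time average lets us charge such states to the downloads that produced them.

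\section{Proof of Theorem~\ref{theo:stable}}
\label{sec:proof}

Fix an initial state, and let $\F_t$ be the history up to time $t$. The constants in $O(\cdot)$ depend only on $k$, the arrival law and the initial state.

Let $D_t$ be the number of downloads between peers in slot $t$. No peer downloads more than $k$ times, so
\begin{equation}
\label{eq:budget}
\sum_{t<T}\E D_t\leq k(S_0+\lambda T)=O(T).
\end{equation}
Our goal is a bound of the same order for $\sum_{t<T}\E S_t$. We count two kinds of peers separately.

\begin{definition}
A {\em seed} is a peer that the server served on arrival, and the chunk it received is its {\em gift}. All other peers are {\em ordinary}. The peers present at time $0$ count as ordinary.
\end{definition}

A seed is useful to every peer that lacks its gift. Gifts are distinct, and a peer holds fewer than $k$ chunks. Hence, for each peer $p$,
\begin{equation}
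\label{eq:gift}
\text{all but at most $k$ seeds are useful to $p$.}
\end{equation}

\begin{lemma}
\label{lemma:seeds}
The number $R_t$ of seeds at time $t$ satisfies $\sum_{t<T}\E R_t=O(T)$.
\end{lemma}

\bProof
By~(\ref{eq:gift}), each of the $S_t$ peers downloads with probability at least $(R_t-k)/S_t$. Thus $\E R_t\leq k+\E D_t$, and~(\ref{eq:budget}) applies.
\eProof

\begin{lemma}
\label{lemma:ordinary}
Let $X^j_t$ be the number of ordinary peers with at most $j$ chunks at time $t$. If $\lambda<k$, then $\sum_{t<T}\E X^j_t=O(T)$ for each $j\leq k-1$.
\end{lemma}

\bProof
Put $\alpha=\lambda-1$. The sum $b_0+\cdots+b_{k-2}$ has mean $k-1>\alpha$, so we can fix $c\geq1$ such that
\[
\mu:=\E\min(c,\,b_0+\cdots+b_{k-2})>\alpha .
\]
(With exactly one seed per slot, take $c=\mu=k-1$.)

We use induction on $j$, starting from $X^{-1}_t=0$. Fix $j\geq0$ and write $X_t$ for $X^j_t$. For $s\geq0$, set
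\[
t=s+k-1,\qquad Y=\min(c,\,b_s+\cdots+b_{t-1}).
\]
Call an ordinary peer {\em waiting} if it is present with exactly $j$ chunks both at time $s$ and at time $t$. Let $W\leq X_t$ be the number of waiting peers.

{\em Step 1: the chance that a waiting peer downloads.}
A seed that arrived in one of the slots $s,\ldots,t-1$ has collected at most $k-1$ chunks by time $t$, so it is still present. Its gift did not exist at time $s$, so no waiting peer holds it. At least $Y$ peers are therefore useful to a waiting peer $p$ at time $t$.

At most $X_t+k$ peers are not useful to $p$. Indeed, any peer with more than $j$ chunks is useful, and~(\ref{eq:gift}) accounts for the seeds. Given $\F_t$, the probability that $p$ downloads in slot $t$ is thus at least
\begin{equation}
\label{eq:prob}
\frac{Y}{Y+X_t+k}\geq\frac{Y}{X_t+c+k}.
\end{equation}

{\em Step 2: the drift of $X_t^2$.}
Let $L\leq D_t$ be the number of waiting peers that download in slot $t$. Then $0\leq X_{t+1}\leq X_t-L+a_t$. Given $\F_t$, the variable $L$ is a sum of independent indicators, so its variance is at most its mean $\ell$. As $a_t$ is independent of $\F_t$ and $L$,
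\[
\E[X_{t+1}^2\mid\F_t]\leq(X_t-\ell)^2+\ell+2\alpha X_t+\E a_t^2 .
\]
Put $m=WY/(X_t+c+k)$, and note that $0\leq m\leq c$. By~(\ref{eq:prob}) we have $m\leq\ell\leq X_t$, so
\begin{align*}
(X_t-\ell)^2&\leq(X_t-m)^2\\
&=X_t^2-2WY+2(c+k)m+m^2 .
\end{align*}
The last two terms are bounded. Taking expectations,
\begin{equation}
\label{eq:drift}
\begin{split}
\E X_{t+1}^2-\E X_t^2\leq{}&2\alpha\,\E X_t-2\,\E[WY]\\
&+\E D_t+O(1).
\end{split}
\end{equation}
All these moments are finite, since $X_t$ is at most $S_0+a_0+\cdots+a_{t-1}$.

{\em Step 3: summing over time.}
An ordinary peer with exactly $j$ chunks at time $s$ is waiting unless it downloads in one of the slots $s,\ldots,t-1$. Hence
\[
W\geq X_s-X^{j-1}_s-(D_s+\cdots+D_{t-1}).
\]
The variable $Y$ lies in $[0,c]$, has mean $\mu$, and is independent of $\F_s$. It follows that
\[
\E[WY]\geq\mu\,\E X_s-\mu\,\E X^{j-1}_s-c\sum_{r=s}^{t-1}\E D_r .
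\]
Substituting this and $\E X_t\leq\E X_s+\alpha k$ into~(\ref{eq:drift}) gives
\begin{align*}
2(\mu-\alpha)\,\E X_s\leq{}&\E X_t^2-\E X_{t+1}^2+2\mu\,\E X^{j-1}_s\\
&+2c\sum_{r=s}^{t}\E D_r+O(1).
\end{align*}
Sum over $0\leq s<T$, with $t=s+k-1$. The squares telescope to at most $\E X_{k-1}^2$. The terms in $X^{j-1}_s$ add up to $O(T)$ by induction. The terms in $D_r$ add up to $O(T)$ by~(\ref{eq:budget}), since only indices $r<T+k$ occur, each at most $k$ times. As $\mu>\alpha$, the lemma follows.
\eProof

Since $S_t=R_t+X^{k-1}_t$, the lemmas provide a constant $B$ such that
\begin{equation}
\label{eq:mean}
\frac1T\sum_{t<T}\E S_t\leq B\qquad\text{for all }T\geq1 .
\end{equation}
It remains to translate this into a statement about recurrence.

{\em The closed class.}
Some batch with at least two peers, including a seed, has positive probability: either $b_t\geq2$ is possible, or $b_t=1$ almost surely and $a_t\geq1$ is possible. Let this batch arrive in each of the slots $0,\ldots,k$. In slots $1,\ldots,k$, let every remaining initial peer contact a seed of the latest batch, and let the later arrivals contact and download from one another only, in a fixed pattern. These events have positive probability. At time $k+1$ the initial peers have all left, and the chain is in a state $z$ that does not depend on the initial state. So the states reachable from $z$ form the only closed class $\mathcal C$, and all other states are transient.

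{\em Positive recurrence.}
By~(\ref{eq:mean}) and Markov's inequality, the expected fraction of the times $t<T$ spent in the finite set of states with at most $n$ peers is at least $1-B/n$. The states in this set that are not positive recurrent contribute nothing as $T\to\infty$. The chain therefore visits a positive recurrent state with probability at least $1-B/n$, for every $n$. Thus $\mathcal C$ is positive recurrent and is entered almost surely. Finally, start the chain in $\mathcal C$. Fatou's lemma applied to~(\ref{eq:mean}) shows that the stationary mean number of peers is finite. This proves Theorem~\ref{theo:stable}.
\eProof

\section{Practical Considerations}
\label{sec:prac}

The lemmas never ask which chunk a peer takes from a useful contact. For $1<\lambda<k$, the bound~(\ref{eq:mean}) therefore holds under any chunk selection rule, such as rarest first. The contacts must remain uniform and independent, and each useful contact must yield one download.

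The proof also allows slots without arrivals and batches of unbounded size. It applies, for example, to Poisson batches of mean $\lambda$ in which each newcomer is served with probability $1/\lambda$.

The constant $B$ is not meant for dimensioning a system, since each step of the induction multiplies the previous bound by $\mu/(\mu-\alpha)$. We make no claim about $\lambda\geq k$, or about a server that draws from a finite pool of coded chunks, as in the simulations of~\cite{Westphal}.

\section{Conclusion}
\label{sec:con}

We have given a short proof that Westphal's slotted mechanism with an ideal fountain code is stable for $1<\lambda<k$, under independent, identically distributed arrivals of finite variance. Seeds cannot accumulate, because they would cause more downloads than the peers need. Ordinary peers cannot accumulate, because the recent seeds offer the waiting ones a service rate of $k-1$ against an arrival rate of $\lambda-1$.

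It would be interesting to refine the argument into a realistic estimate of the mean download time as a function of $k$ and $\lambda$.

\end{document}
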